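# A Short Proof of Robinson's Characterization of Stability in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson proved that three properties of a finite-dimensional dual pair of linear programs are equivalent: both constraint systems are regular; both optimal sets are nonempty and bounded; both problems stay solvable under all sufficiently small changes in the data. When these hold, the solutions of slightly perturbed problems lie within a constant multiple of the perturbation from the original optimal sets. We give a short proof of the whole theorem, assuming only that polyhedral cones and finitely generated cones are the same. The stability assertions follow from two inequalities, each checked on the generators of one cone.

---

OUR SUBJECT is the dual pair

$$\min\ \langle c,x\rangle\quad\text{subject to}\quad Ax-b\in Q^*,\quad x\in P, \tag{P}$$

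$$\max\ \langle b,u\rangle\quad\text{subject to}\quad c-A^Tu\in P^*,\quad u\in Q. \tag{D}$$

Here $P\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ are nonempty polyhedral convex cones, which may contain lines, and $K^*=\{y:\langle y,v\rangle\ge0\text{ for all }v\in K\}$. The optimal sets are denoted by $S_P$ and $S_D$. The constraints of (P) are called *regular* if $b\in\operatorname{int}(A(P)-Q^*)$, and those of (D) if $c\in\operatorname{int}(A^T(Q)+P^*)$. A prime marks an object formed from perturbed data $A',b',c'$, with $P$ and $Q$ unchanged, and

$$\varepsilon'=\max\{\|A'-A\|,\ \|b'-b\|,\ \|c'-c\|\}.$$

Vector norms and the distance $d$ are Euclidean, and matrices carry the induced norm.

Williams [15] characterized the pairs that remain solvable when the data move slightly in any fixed direction. Robinson [9, Theorem 1] obtained a full neighborhood of the data and added an error bound. His proof combines four arguments:

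- the duality theorem of linear programming;
- the Farkas lemma with a limiting argument, to preserve feasibility;
- a theorem on subgradients [12, Theorem 23.4], applied to the optimal value function;
- Hoffman's theorem [7], for the error bound.

He later placed the result in a theory of generalized equations [10], which draws on the upper Lipschitz continuity of polyhedral multifunctions [11]. For further work on stability see Ashmanov [3] and Renegar [8].

Our proof differs in two ways. First, we perturb the homogeneous self-dual system of Dantzig [5] and Goldman and Tucker [6]. It has a nonzero solution for *all* data, so there is no feasibility to preserve. We need only show that the last coordinate of that solution is positive. Second, this positivity and the error bound both come from one elementary observation about generators. No duality theorem or error bound is assumed, and the proof uses no subgradients, sequences, or compactness.

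The one result we quote is the Minkowski–Weyl theorem [13, Corollary 7.1a]: *a subset of $\mathbb R^k$ is the solution set of finitely many homogeneous weak linear inequalities if and only if it is the set of nonnegative combinations of finitely many vectors.* It follows at once that duals, sums, and linear images of polyhedral cones are polyhedral, and that $K^{**}=K$ for such cones (which is the Farkas lemma).

## 1. Principal Results

Write $z=(x,u)$ and $w=(z,t)$, with $t$ real, and put

$$C=P\times Q\times\mathbb R_+,\qquad N=\begin{bmatrix}0&-A^T&c\\ A&0&-b\\ -c^T&b^T&0\end{bmatrix},\qquad H=\{w\in C: Nw\in C^*\}.$$

Then $N^T=-N$ and $C^*=P^*\times Q^*\times\mathbb R_+$. Separating the blocks that contain $A$, $b$, and $c$ gives $\|N'-N\|\le3\varepsilon'$.

The convex set $S=\{z:(z,1)\in H\}$ consists of the feasible pairs with $\langle c,x\rangle\le\langle b,u\rangle$. Every feasible pair satisfies

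$$\langle c,x\rangle-\langle b,u\rangle=\langle c-A^Tu,x\rangle+\langle Ax-b,u\rangle\ge0.$$

Thus a pair in $S$ is optimal. If there is such a pair, the two optimal values agree, so every optimal pair lies in $S$. That is,

$$S\neq\emptyset\quad\Longrightarrow\quad S=S_P\times S_D. \tag{1}$$

We need two lemmas.

**Lemma 1.** *For all data $A,b,c$, the cone $H$ contains a nonzero point.*

*Proof.* Let $G=C^*-N(C)$. Since $C^{**}=C$ and $N^T=-N$, we have $G^*=H$. If $H=\{0\}$, then $G=G^{**}$ is the whole space and contains $-e$, where $e=(0,0,1)\in C^*$. Hence $Nw\in e+C^*\subset C^*$ for some $w\in C$. This $w$ lies in $H$, and it is nonzero because the last coordinate of $Nw$ is at least 1. This is a contradiction. ∎

A real function $f$ on a convex cone is *sublinear* if $f(v+\tilde v)\le f(v)+f(\tilde v)$ and $f(\lambda v)=\lambda f(v)$ for $\lambda\ge0$.

**Lemma 2.** *On a polyhedral cone $\Gamma$, let $f$ be sublinear and let $\ell$ be linear and nonnegative. If $f$ vanishes wherever $\ell$ does, then $f\le\theta\ell$ on $\Gamma$ for some $\theta>0$.*

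*Proof.* Let $v_1,\dots,v_k$ generate $\Gamma$. For each $j$, either $\ell(v_j)>0$ or $f(v_j)=\ell(v_j)=0$. So some $\theta>0$ satisfies $f(v_j)\le\theta\ell(v_j)$ for all $j$. If $v=\sum\lambda_jv_j$ with $\lambda_j\ge0$, then $f(v)\le\sum\lambda_jf(v_j)\le\theta\ell(v)$. ∎

The following is Robinson's theorem, with the auxiliary condition (d) added.

**Theorem 1.** *Each of these conditions implies the others.*

(a) *Both* (P) *and* (D) *have regular constraints.*

(b) *Both $S_P$ and $S_D$ are nonempty and bounded.*

(c) *For some $\varepsilon_0>0$, both* (P′) *and* (D′) *have optimal solutions whenever $\varepsilon'<\varepsilon_0$.*

(d) *The only point of $H$ with $t=0$ is the origin.*

*When they hold, there are $\varepsilon_1\in(0,\varepsilon_0)$ and $\gamma$ such that*

$$d\big((x',u'),\,S_P\times S_D\big)\le\gamma\varepsilon'$$

*whenever $\varepsilon'<\varepsilon_1$, $x'$ solves* (P′)*, and $u'$ solves* (D′).

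*Proof.* Note that $(x,u,0)\in H$ means

$$x\in P,\quad u\in Q,\quad Ax\in Q^*,\quad -A^Tu\in P^*,\quad \langle c,x\rangle\le\langle b,u\rangle. \tag{2}$$

**(c) implies (a).** Take $A'=A$. Feasibility of (P′) and (D′) says that $b'\in A(P)-Q^*$ and $c'\in A^T(Q)+P^*$, and this holds for all $(b',c')$ near $(b,c)$.

**(a) implies (d).** If (2) holds, then $\langle\cdot,x\rangle\ge0$ on $A^T(Q)+P^*$ and $\langle\cdot,u\rangle\le0$ on $A(P)-Q^*$. For small $\delta>0$ these cones contain $c-\delta x$ and $b+\delta u$, respectively. Therefore

$$0\le\langle c-\delta x,x\rangle-\langle b+\delta u,u\rangle\le-\delta(\|x\|^2+\|u\|^2),$$

and $(x,u)=0$.

**(b) implies (d).** Suppose (2) holds, and take $\bar x\in S_P$ and $\bar u\in S_D$. The points $\bar x+\lambda x$ and $\bar u+\lambda u$ are feasible for all $\lambda\ge0$, so optimality gives $\langle c,x\rangle\ge0\ge\langle b,u\rangle$. By (2), both numbers are zero. All these points are therefore optimal, and boundedness forces $(x,u)=0$.

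**(d) implies (b) and (c).** Let $g_1,\dots,g_r$ be unit vectors generating $C$, and define the polyhedral cone

$$\Gamma=\{(w,s)\in C\times\mathbb R_+:\ \langle Nw,g_i\rangle\ge-s\ \text{ for all } i\}.$$

Then $(w,0)\in\Gamma$ exactly when $w\in H$. If $w\in H'$, then $\langle Nw,g_i\rangle\ge\langle(N-N')w,g_i\rangle\ge-3\varepsilon'\|w\|$, so

$$(w,\ 3\varepsilon'\|w\|)\in\Gamma\qquad\text{for all }w\in H'. \tag{3}$$

By (d), $w=0$ at every point of $\Gamma$ where $t+s=0$. Lemma 2 gives $\mu>0$ with

$$\|w\|\le\mu(t+s)\qquad\text{on }\Gamma. \tag{4}$$

Let $\varepsilon'<1/(6\mu)$. For $w\in H'$, (3) and (4) give $\|w\|\le\mu t+\tfrac12\|w\|$, that is,

$$\|w\|\le2\mu t. \tag{5}$$

Lemma 1 supplies a nonzero $w=(z,t)\in H'$. By (5) it has $t>0$, so $z/t\in S'$. By (1), $S'=S'_P\times S'_D$, and by (5) with $t=1$ this nonempty set is bounded. This proves (c), and the case $\varepsilon'=0$ proves (b).

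**The error bound.** Since $S$ is nonempty and convex, $tS+\tilde tS\subset(t+\tilde t)S$ for $t,\tilde t\ge0$. Hence $d(z,tS)$ is a sublinear function on $\Gamma$. It vanishes where $s=0$: there $(z,t)\in H$, so either $t>0$ and $z/t\in S$, or $t=0$ and $z=0$ by (d). Lemma 2 gives $\theta>0$ with

$$d(z,tS)\le\theta s\qquad\text{on }\Gamma. \tag{6}$$

Choose a positive $\varepsilon_1$ below both $\varepsilon_0$ and $1/(6\mu)$. Let $\varepsilon'<\varepsilon_1$, and let $x'$ and $u'$ solve (P′) and (D′). Since $S'=S'_P\times S'_D$, the point $w=(x',u',1)$ lies in $H'$. Now (3), (6), and (5) yield

$$d\big((x',u'),\,S_P\times S_D\big)\le3\theta\varepsilon'\|w\|\le6\theta\mu\,\varepsilon'.\qquad∎$$

Several ingredients are old. Condition (d) merges Williams' two regularity conditions [15], and the two implications leading to it are standard recession arguments. For orthants, Lemma 1 says that a symmetric game has an optimal strategy, a weak form of Tucker's theorem on skew-symmetric matrices [14]. Inequality (6) is a homogeneous instance of Hoffman's bound [7], proved here by the familiar device of inspecting extreme rays. The absorption of $\|w\|$ that gives (5) follows Robinson's Lemma 2, and he too described $S$ by a single linear system. Our contribution is the arrangement, in which (4) and (6) on the one cone $\Gamma$ give solvability, boundedness, and the error bound.

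The homogeneous system has also been used in interior-point methods [16] and for differentiating unique solutions with respect to the data [2]. Adler and von Stengel [1] treat its solutions with $t=0$ when reducing linear programs to games. Camacho, Cánovas, Gfrerer, and Parra [4] compute the exact upper Lipschitz modulus of a fully perturbed system of linear inequalities, using Hoffman's theorem along the way. We make no attempt to find the best $\gamma$.

## 2. The Role of Polyhedrality

The equivalence of (a)–(d) persists for nonempty closed convex cones $P$ and $Q$, with two changes in the proof. In Lemma 1, the separation theorem gives $C^{**}=C$ and shows that a convex cone with dual $\{0\}$ is the whole space. Inequality (5) holds for some $\mu$ and all small $\varepsilon'$ by compactness. Otherwise there would be perturbations tending to zero and unit vectors in the corresponding cones $H'$ with $t\to0$, and a limit point would violate (d).

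The error bound does not persist, so some appeal to finiteness, such as Lemma 2, is unavoidable. Let $P$ be the closed convex cone generated by

$$\{(\xi,\eta,1):\xi^4\le\eta\le1\},$$

and take $Q=\mathbb R$, $A=[0\ \ 0\ \ 1]$, $b=1$, and $c=(0,1,0)$. Then $S_P=\{(0,0,1)\}$ and $S_D=\{0\}$, so (b) holds. For $0<\delta<1$, the cost $c'=(-4\delta^3,1,0)$ has the optimal pair $x'=(\delta,\delta^4,1)$, $u'=-3\delta^4$. Its distance from $S_P\times S_D$ is at least $\delta$, while $\varepsilon'=4\delta^3$.

## 3. Conclusion

We have derived all of Robinson's Theorem 1 from the Minkowski–Weyl theorem. The homogeneous system always has a nonzero solution, and the linear programs are stable exactly when no such solution has $t=0$. In that case, inequalities (4) and (6) are verified on finitely many generators. The first keeps the perturbed problems solvable, and the second keeps their solutions near the original optimal sets.
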